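# SECOND-ORDER ASYMPTOTICS OF STUDENTIZED RANDOMLY TRIMMED MEANS AND THEIR BOOTSTRAP UNDER QUANTILE RULES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Luo, Ma, Ma and Zhou proved a studentized central limit theorem, and its bootstrap version, for randomly trimmed means whose levels converge faster than $n^{-1/2}$. We remove this condition and obtain second-order results for levels built from finitely many quantiles of the data and of their absolute deviations, such as Hampel's, Kim's and the box-plot levels. We assume that finitely many points determined by the rule are distinct, and that the density is continuous near them and positive at specified ones. When the statistic is centered at the population mean of the selected interval, it has an explicit Edgeworth expansion, and Efron's bootstrap has error $o(n^{-1/2})$. When it is centered at the fixed population trimmed mean and the density is locally Lipschitz, an explicit jump criterion decides whether the bootstrap error has exact order $n^{-1/4}$. For this fixed centering and a continuous law with locally $C^2$ density, a modified studentization has normal approximation error $O(n^{-1/2})$ and smoothed bootstrap error $o(n^{-1/2})$.

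**Keywords:** trimmed means; Edgeworth expansion; Berry–Esseen bound; bootstrap

**2020 MR Subject Classification:** 60F05; 62E20; 62G09

## 1 Introduction

A few outliers can ruin a sample mean. A common remedy is to compute two levels $a_n\le b_n$ from the data and to average only the observations between them. Classical trimming uses two sample quantiles. Hampel [3] uses the median plus or minus a multiple of the median absolute deviation (MAD). Kim [4] keeps a fixed fraction of the observations nearest to the median, and the box-plot rule uses fences computed from the quartiles.

The first-order theory of such means is developed by Shorack [5] and by Chen and Giné [2]. Their limiting variance involves the density. Luo, Ma, Ma and Zhou [1] show that the ordinary Student statistic $T_n$ of the retained data is asymptotically standard normal, and can be bootstrapped, if the levels converge at rate $o_p(n^{-1/2})$. This condition excludes all four rules above. They give no rate, and they leave open whether the bootstrap improves on the normal approximation.

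For classical trimming, Hall and Padmanabhan [6] obtained an Edgeworth expansion and studied the bootstrap. Gribkova and Helmers [7] found the explicit expansion for a locally Lipschitz density. Finite-sample results for light trimming by ranks are in [8]. We know of no second-order theory for the other three rules. Their influence functions have jumps, so linearization leaves a remainder of order $n^{-1/4}$, which is larger than the term to be computed.

We treat a class of *quantile rules* containing all four examples. We need no moments, only the local condition (R) of Section 2. Let $T_n^\circ$ be the statistic of [1] centered at the population mean of $[a_n,b_n]$, which is a random target. Under (R) we prove the following.

- $T_n^\circ$ has an explicit one-term Edgeworth expansion, and Efron's bootstrap has error $o(n^{-1/2})$ almost surely. No density is estimated (Theorems 3 and 6).
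- If the density is locally Lipschitz, $T_n$ is within $O(n^{-1/2})$ of its normal limit. The bootstrap of [1] has error of exact order $n^{-1/4}$ for Hampel's, Kim's and the box-plot rule, provided the density is positive at one of the two limiting levels (Theorems 4 and 7).
- If the density is locally $C^2$, studentizing with local counts gives a standard normal limit for the fixed target of [1], with error $O(n^{-1/2})$. If the law is also continuous, a smoothed bootstrap has error $o(n^{-1/2})$ (Theorems 4 and 6).

For these rules, then, the answer to the question in [1] depends on the centering. For arbitrary levels we prove only first-order results (Theorems 2 and 5). These contain the theorems of [1] and are direct applications of empirical process theory.

Several ideas come from earlier work. Conditioning on order statistics goes back to Bjerve [9], and random centering of trimmed sums is used in [10]. For a single quantile, the $n^{-1/4}$ bootstrap error is due to Singh [11] and Falk and Reiss [12], while studentization and smoothing were studied by Hall and Sheather [13] and Janas [14]. Our main tool, Lemma 3, integrates a local expansion over the observations that determine the levels. It applies to the population and to the empirical law alike.

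Section 2 gives definitions and existing results. Section 3 treats the studentized statistics, and Section 4 their bootstrap. Section 5 contains the examples.

## 2 Definitions and Existing Results

Let $X,X_1,X_2,\dots$ be i.i.d. with law $P$ and c.d.f. $F$. Let $P_n$ and $F_n$ be the empirical versions, and let $\nu_n=\sqrt n(P_n-P)$. We write $Rg=\int g\,dR$, and $\|R-P\|$ for the Kolmogorov distance. The standard normal c.d.f. and density are $\Phi$ and $\varphi$. Put $\ell=\log n$. The symbol $\tilde O(x_n)$ means $O(\ell^Cx_n)$ for some constant $C$.

For a law $R$ and a closed interval $J$, define

$$\theta(R,J)=\frac{\int_Jx\,dR}{R(J)},\qquad v(R,J)^2=\int_J(x-\theta(R,J))^2dR,$$

$$\sigma(R,J)=\frac{v(R,J)}{R(J)},\qquad \psi_{R,J}(x)=\frac{x-\theta(R,J)}{v(R,J)}1_J(x).$$

Let $I=[a,b]$ and $I_n=[a_n,b_n]$. We write $\theta,v,\sigma,\psi$ for the values at $(P,I)$, and $\theta_n,\sigma_n$ for those at $(P_n,I_n)$. Set

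$$T_n=\frac{\sqrt n(\theta_n-\theta)}{\sigma_n},\qquad T_n^\circ=\frac{\sqrt n(\theta_n-\theta(P,I_n))}{\sigma_n}.$$

A star refers to a sample of size $n$ from $P_n$, and $\Pr_*$ is probability given the data. Thus

$$T_n^*=\frac{\sqrt n(\theta_n^*-\theta_n)}{\sigma_n^*},\qquad T_n^{\circ*}=\frac{\sqrt n(\theta_n^*-\theta(P_n,I_n^*))}{\sigma_n^*}.$$

A statistic is set to zero when it is undefined. The result to be improved is the following.

**Theorem 1** ([1]) *Suppose that $F$ has a continuous derivative $f$ near $a$ and $b$, that $f(a)+f(b)>0$, and that*

(LS) $\quad\sqrt n(a_n-a)=o_p(1),\qquad\sqrt n(b_n-b)=o_p(1)$.

*Then $T_n\to N(0,1)$ in distribution.*

*Suppose also that $P$ has a density which is continuous on the open set $\{f>0\}\ni a,b$. If, almost surely, $(a_n,b_n)\to(a,b)$ and $\sqrt n(a_n^*-a_n,b_n^*-b_n)\to0$ in $\Pr_*$, then $T_n^*\to N(0,1)$ in conditional distribution a.s.*

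We use one standard inequality throughout. For every law $R$, with probability at least $1-Cn^{-2}$, the empirical law $\hat R$ of $n$ observations satisfies

$$|\hat R(J)-R(J)|\le C\big(\sqrt{R(J)\ell/n}+\ell/n\big)\quad\text{for all intervals }J.\tag{2.1}$$

To see this, reduce to the uniform law and apply Bernstein's inequality to the intervals with endpoints in $\{i/n\}$.

**Quantile rules.** Fix $p\in(0,1)^k$. For $s\in\mathbb R^k$ and each $j\le k$, let $\rho_j(x;s)$ be either $x$ or $|x-c_j(s_1,\dots,s_{j-1})|$. Put

$$A_j(s)=\{x:\rho_j(x;s)\le s_j\}.$$

Define $s(R)$ recursively: given the earlier coordinates, $s_j(R)$ is the least $s_j$ with $R(A_j(s))\ge p_j$. Let $I_s=[\mathsf a(s),\mathsf b(s)]$. The functions $c_j,\mathsf a,\mathsf b$ are assumed to be $C^\infty$. The rule takes $I_n=I_{s(P_n)}$ and $I=I_{s^0}$, where $s^0=s(P)$.

Let $\mathcal E_j$ be the set of the one or two finite endpoints of $A_j(s)$, regarded as functions of $s$. We call them *cut points*. Let $\mathcal E$ consist of all cut points together with $\mathsf a$ and $\mathsf b$, identical functions being counted once. For $e\in\mathcal E$ write $e^0=e(s^0)$ and $\dot e=\nabla e(s^0)$. Our assumption is:

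**(R)** The numbers $e^0$, $e\in\mathcal E$, are distinct, and $a<b$. The c.d.f. $F$ has a continuous derivative $f$ on an open set $\mathcal N$ containing them. The value $f_e=f(e^0)$ is positive for every cut point, and for at least one $e$ with $e^0\in[a,b]$.

For a function $h$ put $[h]_e=h(e^0-)-h(e^0+)$. Let $1_{A(s)}=(1_{A_j(s)})_{j\le k}$, and omit $s$ when $s=s^0$. The Jacobian $M$ of $s\mapsto P1_{A(s)}$ at $s^0$ has rows $\sum_ef_e[1_{A_j}]_e\,\dot e$. It is lower triangular, with $M_{jj}=\sum_{e\in\mathcal E_j}f_e>0$. For $e\in\mathcal E_j$ put $\pi_e=f_e/M_{jj}$.

Since $M$ is invertible, there is a unique $\lambda\in\mathbb R^k$ such that

$$g=\psi+\langle\lambda,1_A-p\rangle\quad\text{satisfies}\quad\sum_{e\in\mathcal E}f_e[g]_e\,\dot e=0.\tag{2.2}$$

Up to scaling and centering, $g$ is the influence function of [2]. Put $\tau^2=Pg^2$.

To estimate $\tau$, let $\eta=n^{-1/3}$ and

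$$\kappa_s=\big((2\eta)^{-1}1_{[e(s)-\eta,\,e(s)+\eta]}\big)_{e\in\mathcal E}.$$

Let $\hat\tau_n$ be the standard deviation of $g$ computed with $P_n$, $s(P_n)$, $P_n\kappa_{s(P_n)}$ in place of $P$, $s^0$, $(f_e)$. Our third statistic is

$$U_n=T_n/\hat\tau_n.$$

## 3 Asymptotics of Studentized Trimmed Means

We begin with arbitrary levels.

**Theorem 2** *Let $I\subset I^+$ be closed intervals, possibly unbounded, with $\int_{I^+}x^2dP<\infty$ and $v(P,I)>0$. Suppose that $\Pr(I_n\subset I^+)\to1$ and that $P(I_n\triangle I)\to0$ in probability. Then $T_n^\circ=\nu_n(\psi)+o_p(1)$, so $T_n^\circ\to N(0,1)$ in distribution. The same representation holds for $T_n$ if and only if $\sqrt n(\theta(P,I_n)-\theta)=o_p(1)$.*

**Proof** As $J$ ranges over the subintervals of $I^+$, the functions $1_J$ and $x1_J$ form a Donsker class, and the functions $x^21_J$ form a Glivenko–Cantelli class [15]. Also $x^q1_{I_n}\to x^q1_I$ in $L^2(P)$, in probability, for $q=0,1$. Hence $\nu_n(\psi_{P,I_n})=\nu_n(\psi)+o_p(1)$. Moreover $v(P,I_n)\to v$, $v(P_n,I_n)\to v$ and $\sigma_n\to\sigma$ in probability. The assertions follow from

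$$T_n^\circ=\nu_n(\psi_{P,I_n})\frac{v(P,I_n)}{v(P_n,I_n)},\qquad T_n-T_n^\circ=\frac{\sqrt n(\theta(P,I_n)-\theta)}{\sigma_n}.\qquad\square$$

In Theorem 1 we have $P(I_n\triangle I)=o_p(n^{-1/2})$, so its first assertion is a special case.

For the rest of this section the levels come from a quantile rule satisfying (R). Fix a nondegenerate compact interval $J_0\subset\mathcal N\cap(a,b)$ on which $f>0$ and which contains no $e^0$.

Let $m_s$ be the vector of the functions

$$1_{A_i(s)\cap A_j(s)},\qquad x^q1_{I_s},\qquad x^q1_{I_s\cap A_j(s)}\qquad(q=0,1,2).$$

Near the population values, $\theta(R,I_s)$, $v(R,I_s)$ and

$$\Sigma(R,s)=\operatorname{Cov}_R(1_{A(s)},\psi_{R,I_s})$$

are smooth functions of $Rm_s$. Put $Y^0=(1_A-p,\psi)$ and $\Sigma=\Sigma(P,s^0)$.

The matrix $\Sigma$ is nonsingular. Indeed, suppose $\langle\alpha,Y^0\rangle=0$ a.s. Restricting to $J_0$ gives $\alpha_{k+1}=0$, and comparing the two sides of a cut point of $A_j$ then gives $\alpha_j=0$. In particular $\tau>0$. So there is a function $\tau(\cdot,\cdot,\cdot)$, smooth near $(s^0,Pm_{s^0},(f_e))$, such that $\hat\tau_n=\tau(s,P_nm_s,P_n\kappa_s)$ at $s=s(P_n)$.

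To include the bootstrap, we let the sampling law vary with $n$. We write $\Pr_R$ when the sample comes from $R$, and $T,T^\circ,U$ for the statistics defined with $R$ in place of $P$. A sequence $(R_n)$ is *admissible with accuracy* $\varepsilon_n$, where $\ell^2/\sqrt n\le\varepsilon_n\to0$, if the following hold for large $n$.

(A1) $\|R_n-P\|\le\varepsilon_n$.

(A2) For each $e\in\mathcal E$ and each interval $J$, possibly a point, lying within distance $\ell^2/\sqrt n$ of $e(s(R_n))$,

$$\big|R_n(J)-f_e|J|\big|\le\varepsilon_n(|J|+n^{-1/2}).$$

(A3) $\sup_{|t|,|t'|\le n^2}\big|\int_{J_0}e^{i(tx+t'x^2)}d(R_n-P)\big|\to0$.

An admissible sequence is *smooth* if, in addition, $f\in C^2(\mathcal N)$, $\varepsilon_n\ge\eta$, and on a fixed neighbourhood of the points $e^0$ the law $R_n$ has a $C^2$ density $f_n$ with

$$|f_n-f|+|f_n'-f'|\le\varepsilon_n,\qquad|f_n''|\le C.$$

The constant sequence $P$ is admissible. Its accuracy is $\tilde O(n^{-1/2})$ if $f$ is Lipschitz on $\mathcal N$, and it is smooth, with accuracy $\eta$, if $f\in C^2(\mathcal N)$.

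Fix an admissible sequence, and write $R=R_n$ and $s^n=s(R)$. To break ties, attach an independent uniform mark to each observation. Let $\bar R$ be the resulting law on $\mathbb R\times[0,1]$. For $\xi=(\xi_1,\dots,\xi_k)$ with $\xi_j=(x_j,x_j')$, define recursively

$$s_j=\rho_j(x_j;s),\qquad\bar A_j=\{(x,x'):(\rho_j(x;s),x')\le(s_j,x_j')\},$$

where the order is lexicographic. Put

$$u_j=\bar R(\bar A_j),\qquad z=\sqrt n(p-u),\qquad D=\{\xi:\max_j|z_j|\le\ell\},\qquad\mu=n^{k/2}\bar R^k.$$

Under $\bar R^k$, the variable $u_j$ is uniform on $[0,1]$ given $\xi_1,\dots,\xi_{j-1}$. Therefore

$$z\text{ maps }\mu|_D\text{ to Lebesgue measure on }[-\ell,\ell]^k.\tag{3.1}$$

For $e\in\mathcal E_j$, let $D_e=\{\xi\in D:x_j=e(s)\}$.

**Lemma 1** (i) *$|s^n-s^0|+|Rm_{s^n}-Pm_{s^0}|=O(\|R-P\|)$. This part requires only $\|R_n-P\|\to0$.*

(ii) *Uniformly on $D$,*

$$\sqrt n(s-s^n)=-M^{-1}z+O(\varepsilon_n(1+|z|)).$$

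*If $H$ is smooth near $Pm_{s^0}$ and $\dot H$ is the gradient of $s\mapsto H(Pm_s)$ at $s^0$, then*

$$\sqrt n\{H(Rm_s)-H(Rm_{s^n})\}=-\langle\dot H,M^{-1}z\rangle+O(\varepsilon_n(1+|z|)).$$

(iii) *For every cut point $e$, uniformly over functions $h$ with $|h|+|\nabla h|\le Ce^{-c|z|^2}$,*

$$\int_{D_e}h(z)\,d\mu=\pi_e\int_{\mathbb R^k}h(z)\,dz+O(\varepsilon_n).$$

**Proof** (i) Let $\epsilon=\|R-P\|>0$. We have

$$R1_{A(s)}=p+M(s-s^0)+o(|s-s^0|)+O(\epsilon).$$

Suppose that $s_i^n-s_i^0=O(\epsilon)$ for $i<j$. For $C$ large, the nondecreasing function $t\mapsto R(A_j(s_1^n,\dots,s_{j-1}^n,t))$ is below $p_j$ at $s_j^0-C\epsilon$ and above $p_j$ at $s_j^0+C\epsilon$. Induction gives the bound on $s^n$. Integration by parts gives the bound on $Rm_{s^n}$.

(ii) Let $|s-s^n|\le C\ell/\sqrt n$. Each component of $Rm_s-Rm_{s^n}$ is a signed sum of integrals of $x^q$ over intervals joining $e(s^n)$ to $e(s)$. On such an interval $x=e^0+O(\varepsilon_n)$, and its signed length is $\langle\dot e,s-s^n\rangle+O(\varepsilon_n|s-s^n|)$. Let $\dot m$ be the Jacobian of $Pm_s$ at $s^0$. Then (A2) gives

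$$Rm_s-Rm_{s^n}=\dot m(s-s^n)+O\big(\varepsilon_n(|s-s^n|+n^{-1/2})\big).\tag{3.2}$$

Atoms in these intervals have mass at most $\varepsilon_n/\sqrt n$. So $R1_{A(s^n)}=p+O(\varepsilon_n/\sqrt n)$, and

$$R1_{A(s)}=p+M(s-s^n)+O\big(\varepsilon_n(|s-s^n|+n^{-1/2})\big).\tag{3.3}$$

For $\xi\in D$ we have $R(\rho_j<s_j)\le u_j\le R(\rho_j\le s_j)$ and $|u_j-p_j|\le\ell/\sqrt n$. The induction in (i), now using (3.3), gives $|s_j-s_j^n|\le C\ell/\sqrt n$. This step uses only the bounds on $z_1,\dots,z_j$. It follows that $u=R1_{A(s)}+O(\varepsilon_n/\sqrt n)$. Inverting (3.3) proves the first formula. The second follows from (3.2), part (i) and Taylor's formula.

(iii) Let $e\in\mathcal E_j$. If $\mathcal E_j$ has one element, use (3.1). Otherwise fix $\xi_1,\dots,\xi_{j-1}$ with $|z_i|\le\ell$ for $i<j$. Consider the set of $\xi_j$ for which $z_j$ lies in a given subinterval of $[-\ell,\ell]$ of length $L$. Its $\sqrt n\bar R$-mass is $L$.

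Apart from fibres over at most four points, this set lies over two intervals of equal length, one at each cut point. Call that length $t/\sqrt n$. By (A2), the part at $e$ has $\sqrt n\bar R$-mass $f_et+O(\varepsilon_n(1+t))$. Adding the two parts and solving for $t$, we find that this mass is $\pi_eL+O(\varepsilon_n(1+L))$.

Now integrate out $\xi_{j+1},\dots,\xi_k$, integrate by parts in $z_j$ using this estimate, and integrate over $\xi_1,\dots,\xi_{j-1}$. The first and last integrations are Lebesgue integrations in the corresponding $z_i$. The Gaussian bound on $h$ and $\nabla h$ makes the total error $O(\varepsilon_n)$. $\square$

Let $\varphi_\Omega$ be the centered normal density on $\mathbb R^{k+1}$ with covariance $\Omega$, and put

$$G_\Omega(z,w)=\int_{-\infty}^w\varphi_\Omega(z,t)\,dt,\qquad\partial=(\partial_1,\dots,\partial_{k+1}).$$

Expansions with lattice and nonlattice coordinates are classical (see [17]). We prove the uniform version that we need.

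**Lemma 2** *Let $Y_i$ be i.i.d. copies of $Y=(\iota-E\iota,\zeta)$, where $\iota\in\{0,1\}^k$, $|\zeta|\le C$ and $E\zeta=0$. Let $\Omega=\operatorname{Cov}Y$, and assume*

$$|Ee^{i\langle\omega,Y\rangle}|\le1-c\min(1,|\omega|^2),\qquad\omega\in[-\pi,\pi]^k\times[-n,n].\tag{3.4}$$

*For $|d|\le C$ put $(Z,W)=n^{-1/2}(d+\sum_{i\le n-k}Y_i)$. Then, for $z$ in the lattice carrying $Z$ and all $w$,*

$$n^{k/2}\Pr(Z=z,W\le w)=\Big\{1-\frac{\langle d,\partial\rangle+\frac16E\langle Y,\partial\rangle^3}{\sqrt n}\Big\}G_\Omega(z,w)+\tilde O(n^{-1}).$$

*The error bound depends only on $k,c,C$.*

**Proof** Condition (3.4) bounds the eigenvalues of $\Omega$ from below, so the main term has a bounded derivative in $w$. We may therefore replace $W$ by $W'=W+N/n$, with $N$ an independent standard normal variable. By Hoeffding's inequality and the Gaussian tails of the main term, it suffices to expand

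$$n^{k/2}\Pr(Z=z,\,-\ell<W'\le w),\qquad|w|\le\ell.$$

Let $\phi$ be the characteristic function of $(Z,W')$. By Fourier inversion this quantity equals

$$(2\pi)^{-k-1}\int_{[-\pi\sqrt n,\pi\sqrt n]^k\times\mathbb R}\phi(\omega)\int_{-\ell}^we^{-i\langle\omega,(z,t)\rangle}dt\,d\omega.$$

The inner integral has modulus at most $2\ell$. For $|\omega|\le\ell$, Taylor's formula gives

$$\phi(\omega)=e^{-\langle\omega,\Omega\omega\rangle/2}\Big\{1+\frac{i\langle d,\omega\rangle+\frac16E(i\langle Y,\omega\rangle)^3}{\sqrt n}\Big\}+\tilde O(n^{-1}).$$

The region $|\omega|>\ell$, $|\omega_{k+1}|\le n^{3/2}$ has polynomial volume, and there $|\phi|\le e^{-c\ell^2/2}$ by (3.4). On the remaining region, $|\phi|\le\exp(-\omega_{k+1}^2/2n^2)$. Both regions contribute less than any power of $n$, as does the Gaussian expression outside $|\omega|\le\ell$. Inverting that expression proves the lemma. $\square$

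Let $S$ be one of $T^\circ,T,U$. Put

$$B_R(s)=\frac{\sqrt n\{\theta(R,I_s)-\theta(R,I_{s^n})\}}{\sigma(R,I_s)},$$

and define $B,\tau_s,w^0,\delta_n$ by the following table.

| $S$ | $B$ | $\tau_s$ | $w^0$ | $\delta_n$ |
|---|---|---|---|---|
| $T^\circ$ | $0$ | $1$ | $y$ | $n^{-1}$ |
| $T$ | $B_R(s)$ | $1$ | $y-\langle\lambda,z\rangle$ | $n^{-1}$ |
| $U$ | $B_R(s)$ | $\tau(s,Rm_s,R\kappa_s)$ | $y\tau-\langle\lambda,z\rangle$ | $n^{-2/3}$ |

Set $w=y\tau_s-B$, $\Sigma_n=\Sigma(R,s^n)$, $G_n=G_{\Sigma_n}$ and $G=G_\Sigma$. Let $\Gamma(z)$ be the derivative of $\Sigma(P,s)$ at $s^0$ in the direction $-M^{-1}z$. Finally, let $r_j=\lceil np_j\rceil$ and

$$\bar d=\sum_j\sum_{e\in\mathcal E_j}\pi_eY^0(e^0)-(r-np,0).$$

**Lemma 3** *Let $(R_n)$ be admissible, and smooth if $S=U$. Uniformly in $|y|\le\ell$,*

$$\Pr\nolimits_R(S\le y)=\int_DG_n(z,w)\,d\mu+\frac1{\sqrt n}\int_{\mathbb R^k}(\mathcal LG)(z,w^0)\,dz+O\Big(\frac{\varepsilon_n}{\sqrt n}\Big)+\tilde O(\delta_n),$$

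*where*

$$\mathcal L=\tfrac12\sum_{i,j}\Gamma_{ij}(z)\partial_i\partial_j+\langle\Lambda(y,z),\partial\rangle\partial_{k+1}-\langle\bar d,\partial\rangle-\tfrac16P\langle Y^0,\partial\rangle^3.$$

*Here $\Lambda$ is a linear function determined by $P$, the rule and the choice of $S$. For $S=T^\circ$ it is $-\frac y2P(Y^0\psi^2)$. The second integral is bounded uniformly in $y$ and $n$.*

**Proof** *Step 1: linearization.* Choose $\xi_1,\dots,\xi_k$ from the marked sample recursively, $\xi_j$ being the observation of rank $r_j$ for the order defining $\bar A_j$. We call them the *pivots*. Their associated vector $s$ is $s(\hat R)$.

The randomized probability integral transform shows that (2.1) also holds for lexicographic intervals of $\mathbb R\times[0,1]$. We work on that event. Each $\bar A_j$ is a union of at most two such intervals and has empirical mass $r_j/n$. Hence $\xi\in D$. Also $(\hat R-R)m_s=\tilde O(n^{-1/2})$ and, in the smooth case, $(\hat R-R)\kappa_s=\tilde O(n^{-1/3})$.

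Write $\psi_s=\psi_{R,I_s}$, and let $\hat\tau=1$ unless $S=U$. The inequality $S\le y$ is equivalent to

$$\sqrt n\,\hat R\psi_s+B\frac{\hat R(I_s)}{R(I_s)}\le y\hat\tau\Big(\hat R\psi_s^2-\frac{(\hat R\psi_s)^2}{\hat R(I_s)}\Big)^{1/2}.$$

The square root is $1+\frac12\hat R(\psi_s^2-1)+\tilde O(n^{-1})$. Moreover $\hat\tau=\tau_s+\hat R\dot\tau_s+\tilde O(\delta_n)$. Here $\dot\tau_s=0$ unless $S=U$, in which case it is the differential of $\tau(s,\cdot,\cdot)$ at $(Rm_s,R\kappa_s)$, applied to $(m_s-Rm_s,\kappa_s-R\kappa_s)$. Define

$$\chi=B\Big(\frac{1_{I_s}}{R(I_s)}-1\Big)-\frac{y\tau_s}2(\psi_s^2-1)-y\dot\tau_s,\qquad\zeta=\psi_s+\frac\chi{\sqrt n}.$$

Then $R\zeta=0$. For some deterministic $\delta'=\tilde O(\delta_n)$, the probability $\Pr_R(S\le y)$ lies, up to $O(n^{-2})$, between the two numbers

$$\Pi_\pm=\Pr\nolimits_R\big(\xi\in D,\ \sqrt n\,\hat R\zeta\le w\pm\delta'\big).$$

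*Step 2: an exact formula.* On $D$ the pivots lie near distinct points $e^0$, so they are distinct observations. Almost surely, a given $k$-tuple of observations is the tuple of pivots exactly when each associated $\bar A_j$ contains $r_j$ observations.

For fixed $\xi$, use the notation of Lemma 2 with

$$\iota=(1_{\bar A_j})_j,\qquad Y=(\iota-u,\zeta),\qquad d=\sum_jY(\xi_j)-(r-np,0).$$

The counting condition is $Z=z$, and $W=\sqrt n\hat R\zeta$. Summing over the possible indices of the pivots gives

$$\Pi_\pm=\frac{n!}{(n-k)!\,n^k}\int_Dn^{k/2}\Pr(Z=z,\ W\le w\pm\delta')\,d\mu.\tag{3.5}$$

The factor in front is $1+O(n^{-1})$.

*Step 3: moments.* By (2.2), the gradient of $\theta(P,I_s)/\sigma$ at $s^0$ is $\sum_ef_e[\psi]_e\dot e=-M^{\mathsf T}\lambda$. Thus Lemma 1(ii) gives

$$B_R(s)=\langle\lambda,z\rangle+O(\varepsilon_n(1+|z|)).$$

In the smooth case $R\kappa_s=(f_e)+O(\varepsilon_n)$. Consequently, in all three cases,

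$$w=w^0+O\big(\varepsilon_n(1+|y|+|z|)\big).\tag{3.6}$$

We also have $\sup|\chi|=\tilde O(n\delta_n)$ and $R|\chi|=\tilde O(1)$. So $\zeta$ is bounded and $R\chi^2/n=\tilde O(\delta_n)$.

Let $Y'=(\iota-u,\psi_s)$. The sets $\bar A_j$ and $A_j(s)\times[0,1]$ differ by mass $O(\varepsilon_n/\sqrt n)$. Lemma 1 and (A1) therefore give

$$\sqrt n(\operatorname{Cov}Y'-\Sigma_n)=\Gamma(z)+O(\varepsilon_n(1+|z|)),$$

$$E(Y'\chi)=\Lambda(y,z)+O(\varepsilon_n(1+|y|+|z|)),$$

with $\Lambda$ as in the statement. For $S=U$ the second formula also uses

$$E(Y'\kappa_{s,e})=\tfrac12f_e\{Y^0(e^0-)+Y^0(e^0+)\}+O(\varepsilon_n).$$

Up to $\tilde O(\delta_n)$, the matrix $\Omega=\operatorname{Cov}Y$ is obtained from $\operatorname{Cov}Y'$ by adding $n^{-1/2}E(Y'\chi)$ to the last row and to the last column.

The third moments of $Y$ differ from those of $Y^0$ under $P$ by $O(\varepsilon_n)+\tilde O(\sqrt n\delta_n)$. With the same error, $Y(\xi_j)=Y^0(e^0)$ on $D_e$ for $e\in\mathcal E_j$. To check the indicators in this last relation, note that $\xi_j\in\bar A_j$ and $e^0\in A_j$. The other cut points are separated from $e^0$. Finally, each level is either identical to $e$, in which case both points lie in the respective closed intervals, or is separated from $e^0$.

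*Step 4: verification of (3.4).* Since $\Omega\to\Sigma$ uniformly and $Y$ is bounded, (3.4) holds for $|\omega|\le c_0$ with $c_0$ small.

For each $j$, take two small fixed intervals on opposite sides of a cut point of $A_j$, close to it but at positive distance. Their $R$-masses are bounded below. On them $\iota$ takes two constant values differing only in coordinate $j$. Hence, for $\omega_{k+1}=0$, the modulus in (3.4) is at most $1-c\max_{j\le k}\omega_j^2$. As $\zeta$ is bounded, this proves (3.4) when $|\omega|>c_0$ and $|\omega_{k+1}|\le c_1$, with $c_1$ small.

On $J_0$ the vector $\iota$ is constant, and $\zeta$ is a quadratic polynomial with bounded coefficients and derivative $1/v+o(1)$. The image of $P|_{J_0}$ under $\zeta$ thus has density bounded below on an interval of length bounded below. So

$$\Big|\int_{J_0}e^{i\omega_{k+1}\zeta}dP\Big|\le P(J_0)-c\qquad(|\omega_{k+1}|\ge c_1).$$

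By (A3) this holds for $R$, with a smaller $c$, when $c_1\le|\omega_{k+1}|\le n$. This completes the proof of (3.4).

*Step 5: integration.* Apply Lemma 2 in (3.5). Since $\Omega-\Sigma_n=\tilde O(n^{-1/2})$, the heat equation gives

$$G_\Omega=G_n+\tfrac12\sum_{i,j}(\Omega-\Sigma_n)_{ij}\partial_i\partial_jG_n+\tilde O(n^{-1}).$$

The integrand in (3.5) therefore equals

$$G_n(z,w)+n^{-1/2}(\mathcal L_\xi G_n)(z,w)+\tilde O(\delta_n).$$

The operator $\mathcal L_\xi$ is $\mathcal L$ with each $\pi_e$ in $\bar d$ replaced by $1_{D_e}(\xi)$, and with errors in its coefficients. These errors are $O(\varepsilon_n(1+|y|+|z|))$ in terms containing $\partial_{k+1}$, and $O(\varepsilon_n(1+|z|))$ in the others.

Derivatives of any fixed order of $G_n$, and of $(G_n-G)/\varepsilon_n$, are $O(e^{-c|z|^2})$. They are $O(e^{-c|z|^2-cw^2})$ if they contain $\partial_{k+1}$. By (3.6), $|y|\le C(1+|z|+|w'|)$ for every $w'$ between $w$ and $w^0$.

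We may therefore drop the coefficient errors, replace $G_n$ by $G$, and replace $w$ by $w^0$ in $\mathcal L_\xi G_n$, at a cost of $O(\varepsilon_ne^{-c|z|^2})$. By (3.1) this cost integrates to $O(\varepsilon_n)$. Lemma 1(iii) replaces $1_{D_e}$ by $\pi_e$ with the same error. The remainders $\tilde O(\delta_n)$ keep their order, because $\mu(D)=(2\ell)^k$. The same Gaussian bounds prove the last assertion. $\square$

Let $K$ be the Jacobian at $s^0$ of $s\mapsto P(1_{A(s)}\psi_{P,I_s})$. Define

$$\gamma=P\psi^3,\qquad\beta=\sum_j\sum_{e\in\mathcal E_j}\pi_e\psi(e^0)-\operatorname{tr}(KM^{-1}),$$

$$\Psi_n(y)=\Phi(y)+\frac{\varphi(y)}{\sqrt n}\Big\{\frac\gamma6(2y^2+1)-\beta\Big\}.$$

**Theorem 3** *For a quantile rule satisfying* (R),

$$\sup_y|\Pr(T_n^\circ\le y)-\Psi_n(y)|=o(n^{-1/2}).$$

*The error is $\tilde O(n^{-1})$ if $f$ is Lipschitz on $\mathcal N$. More generally, for every admissible sequence,*

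$$\sup_y|\Pr\nolimits_{R_n}(T^\circ\le y)-\Psi_n(y)|=O(\varepsilon_nn^{-1/2})+\tilde O(n^{-1}).\tag{3.7}$$

**Proof** By monotonicity it suffices to consider $|y|\le\ell$. Apply Lemma 3 with $w=w^0=y$. The last diagonal entry of $\Sigma_n$ is one. By (3.1), the first integral is $\Phi(y)+O(n^{-2})$.

In the second integral, integrate by parts in $z$. A term with a $z$-derivative vanishes if its coefficient is free of $z$. The terms $\Gamma_{ij}\partial_i\partial_j$ with $i,j\le k$ vanish because $\Gamma$ is linear. Also $\Gamma_{k+1,k+1}=0$ and $\Gamma_{j,k+1}(z)=-(KM^{-1}z)_j$. So the terms in $\Gamma$ contribute $\operatorname{tr}(KM^{-1})\varphi(y)$. The remaining terms contribute

$$-\frac{\gamma y}2\varphi'(y)-\bar d_{k+1}\varphi(y)-\frac\gamma6\varphi''(y).$$

The total is $\{\frac\gamma6(2y^2+1)-\beta\}\varphi(y)$. This proves (3.7), and $R_n=P$ gives the other assertions. $\square$

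To this order, estimating the levels only shifts the usual expansion of Student's statistic by $\beta/\sqrt n$. The correction is even in $y$. Hence, if $f$ is Lipschitz on $\mathcal N$, the interval $\theta_n\pm y\sigma_n/\sqrt n$ covers $\theta(P,I_n)$ with probability $2\Phi(y)-1+\tilde O(n^{-1})$.

We now turn to the fixed target $\theta$.

**Theorem 4** *Consider a quantile rule satisfying* (R).

(a) *If $f$ is Lipschitz on $\mathcal N$, then $\sup_y|\Pr(T_n\le y)-\Phi(y/\tau)|=O(n^{-1/2})$.*

(b) *If $f\in C^2(\mathcal N)$, then $\sup_y|\Pr(U_n\le y)-\Phi(y)|=O(n^{-1/2})$. Moreover, there are uniformly bounded functions $q_n$, determined by $P$ and the rule, such that every smooth admissible sequence satisfies*

$$\sup_y\big|\Pr\nolimits_{R_n}(U\le y)-\Phi(y)-n^{-1/2}q_n(y)\big|=o(n^{-1/2}).\tag{3.8}$$

**Proof** In both parts the sampling law has no atoms near the points $e^0$. Hence, on $D$,

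$$z=-\sqrt n\big(R1_{A(s)}-R1_{A(s^n)}\big).\tag{3.9}$$

(a) Take $R=P$. The map $s\mapsto Pm_s$ has a Lipschitz derivative near $s^0$. So (3.9) and Lemma 1 give

$$B=\langle\lambda,z\rangle+O\big(n^{-1/2}(1+|z|)^2\big).$$

Now use Lemma 3, the bound $\partial_{k+1}G\le Ce^{-c|z|^2}$, and the identity $\int G(z,y-\langle\lambda,z\rangle)dz=\Phi(y/\tau)$. Monotonicity covers $|y|>\ell$.

(b) Near $s^0$, the map $s\mapsto Rm_s$ and its first two derivatives converge uniformly to those of $Pm_s$, and its third derivatives are bounded. Also $R\kappa_s=(f_n(e(s)))_e+O(\eta^2)$. Solve (3.9) for $s$ by the inverse function theorem, and expand in $z/\sqrt n$. This gives

$$B=\langle\lambda_n,z\rangle+n^{-1/2}Q_n(z)+\tilde O(n^{-1}),\qquad\tau_s=\bar\tau_n+n^{-1/2}L_n(z)+\tilde O(n^{-2/3}).$$

Here $\lambda_n$ and $\bar\tau_n$ are the values of $\lambda$ and $\tau$ for the law $R$. The quadratic forms $Q_n$ and the linear forms $L_n$ converge to the corresponding forms $Q$ and $L$ for $P$.

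Since $\bar\tau_n^2=\langle(\lambda_n,1),\Sigma_n(\lambda_n,1)\rangle$, we have exactly

$$\int G_n(z,y\bar\tau_n-\langle\lambda_n,z\rangle)\,dz=\Phi(y).$$

Expand the first integral of Lemma 3 about this one, using the Gaussian bounds of Step 5. We obtain (3.8) for $|y|\le\ell$, with

$$q_n(y)=\int\big\{(yL(z)-Q(z))\varphi_\Sigma(z,w^0)+(\mathcal LG)(z,w^0)\big\}dz.$$

This function depends on $n$ only through the bounded vector $r-np$, and it is uniformly bounded.

Finally, $q_n(y)\to0$ as $|y|\to\infty$, uniformly in $n$. For the terms containing $\varphi_\Sigma$ or $\partial_{k+1}$ this follows from Gaussian decay. The other terms tend to zero as $y\to-\infty$. As $y\to\infty$ they tend to integrals that vanish by integration by parts, as in Theorem 3. Monotonicity now extends (3.8) to all $y$. $\square$

The order $n^{-1/2}$ cannot be improved in general. For constant levels $U_n=T_n=T_n^\circ$ whenever $\hat\tau_n$ is defined, and Theorem 3 shows that this order is exact if $\gamma\ne0$.

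## 4 Bootstrap of Studentized Trimmed Means

Again we begin with arbitrary levels.

**Theorem 5** *Let $I$ and $I^+$ be as in Theorem 2. Suppose that, almost surely, $\Pr_*(I_n^*\subset I^+)\to1$ and $P(I_n^*\triangle I)\to0$ in $\Pr_*$. Then $T_n^{\circ*}\to N(0,1)$ in conditional distribution a.s.*

**Proof** We use two results of Giné and Zinn [16] for measurable classes. On a Donsker class with square integrable envelope, $\sqrt n(P_n^*-P_n)$ converges conditionally a.s. to the $P$-Brownian bridge. On a Glivenko–Cantelli class with integrable envelope, $P_n^*-P_n\to0$ uniformly in $\Pr_*$, a.s. With these, the proof of Theorem 2 applies to $(P_n^*,P_n)$ in place of $(P_n,P)$. It shows that $T_n^{\circ*}-\sqrt n(P_n^*-P_n)\psi\to0$ in $\Pr_*$, a.s. $\square$

Under the hypotheses of Theorem 1, inequality (2.1) gives $\sqrt nP_n(I_n^*\triangle I_n)\to0$ in $\Pr_*$, a.s. Then $T_n^*-T_n^{\circ*}\to0$ in the same sense, so the second assertion of Theorem 1 is a special case.

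For the second-order results, let $\tilde P_n$ be the convolution of $P_n$ with a compactly supported $C^\infty$ probability density, scaled to bandwidth $n^{-1/6}$.

**Lemma 4** *Assume* (R). *Almost surely, $(P_n)$ is admissible, with accuracy $\tilde O(n^{-1/4})$ if $f$ is Lipschitz on $\mathcal N$. If $F$ is continuous and $f\in C^2(\mathcal N)$, then $(\tilde P_n)$ is almost surely a smooth admissible sequence.*

**Proof** By the Borel–Cantelli lemma, (2.1) holds for $P_n$ for all large $n$, a.s. So $\|P_n-P\|$ and $|s(P_n)-s^0|$ are $O(\sqrt{\ell/n})$. For intervals near the points $e^0$, (2.1) gives

$$|P_n(J)-P(J)|\le C\ell n^{-1/4}(|J|+n^{-1/2}).$$

Thus (A1) and (A2) hold with

$$\varepsilon_n=C\ell n^{-1/4}+\max_e\sup_{|x-e^0|\le2\ell^2/\sqrt n}|f(x)-f_e|.$$

For (A3), apply Hoeffding's inequality on a grid of mesh $1/n$ in $[-n^2,n^2]^2$, and use the Borel–Cantelli lemma. The integrand is uniformly Lipschitz in $(t,t')$, which covers the points between.

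If $F$ is continuous, then $\|\tilde P_n-P\|\to0$ a.s. Let $\tilde f_n$ be the density of $\tilde P_n$, and let $q\le2$. Integration by parts and (2.1) give

$$\tilde f_n^{(q)}-E\tilde f_n^{(q)}=\tilde O\big(n^{-1/2+(2q+1)/12}\big)=o(1)$$

uniformly on compact subsets of $\mathcal N$, a.s. Also $E\tilde f_n^{(q)}\to f^{(q)}$ uniformly there. Together with Lemma 1(i), this gives all the conditions, for $\varepsilon_n\to0$ slowly enough. $\square$

**Theorem 6** *Consider a quantile rule satisfying* (R).

(a) *Almost surely,*

$$\sup_y|\Pr\nolimits_*(T_n^{\circ*}\le y)-\Pr(T_n^\circ\le y)|=o(n^{-1/2}).$$

*The error is $\tilde O(n^{-3/4})$ a.s. if $f$ is Lipschitz on $\mathcal N$.*

(b) *If $F$ is continuous and $f\in C^2(\mathcal N)$, then almost surely*

$$\sup_y|\Pr\nolimits_{\tilde P_n}(U\le y)-\Pr(U_n\le y)|=o(n^{-1/2}).$$

**Proof** By Lemma 4, (3.7) applies to both $P_n$ and $P$, and (3.8) applies to both $\tilde P_n$ and $P$. Subtract the expansions. $\square$

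So Efron's bootstrap of $T_n^\circ$ is more accurate than the normal approximation whenever $(\gamma,\beta)\ne(0,0)$. The centering used in [1] behaves differently.

**Theorem 7** *Consider a quantile rule satisfying* (R), *with $f$ Lipschitz on $\mathcal N$. Put $E_n(y)=\Pr_*(T_n^*\le y)-\Pr(T_n\le y)$.*

(a) *If $f_e[g]_e\dot e=0$ for every $e\in\mathcal E$, then $\sup_y|E_n(y)|=\tilde O(n^{-1/2})$ a.s.*

(b) *Otherwise $\sup_y|E_n(y)|=O_p(n^{-1/4})$, and for every fixed $y$, $n^{1/4}E_n(y)$ converges in distribution to a centered normal law with positive variance.*

**Proof** Take $R=P_n$. By monotonicity we may assume $|y|\le\ell$. The $\tilde O$ bounds below hold almost surely, uniformly on $D$.

The quantities $s^n-s^0$, $s-s^0$ and $\Sigma_n-\Sigma$ are $\tilde O(n^{-1/2})$. Put

$$N_e=\sqrt n\{F_n(e(s))-F_n(e(s^n))\}=\tilde O(1).$$

We have the identity

$$B=\frac{\sqrt n}{v(P_n,I_s)}\int(x-\theta_n)(1_{I_s}-1_{I_n})\,dP_n.$$

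The atoms of $P_n$ in $\mathcal N$ have mass $1/n$. Therefore

$$B=\sum_e[\psi]_eN_e+\tilde O(n^{-1/2}),\qquad-z_j=\sum_e[1_{A_j}]_eN_e+\tilde O(n^{-1/2}).$$

Let $\alpha_n=\sqrt n(F_n-F)$ and $\Delta_e=\alpha_n(e(s))-\alpha_n(e(s^n))$. By (2.1), $\Delta_e=\tilde O(n^{-1/4})$. Since $f$ is Lipschitz,

$$N_e=f_e\langle\dot e,\sqrt n(s-s^n)\rangle+\Delta_e+\tilde O(n^{-1/2}).$$

By (2.2) the linear parts cancel in $B-\langle\lambda,z\rangle$, which thus equals $\sum_e[g]_e\Delta_e+\tilde O(n^{-1/2})$. Lemma 3, Theorem 4(a) and Taylor's formula now give

$$E_n(y)=-\sum_e[g]_e\int_D\varphi_\Sigma(z,y-\langle\lambda,z\rangle)\,\Delta_e\,d\mu+\tilde O(n^{-1/2}).\tag{4.1}$$

If $f_e\dot e=0$, the interval between $e(s^n)$ and $e(s)$ has $P$-mass $\tilde O(n^{-1})$. Then $\Delta_e=\tilde O(n^{-1/2})$ by (2.1). This proves (a).

For (b), define

$$l_e(z)=-\langle\dot e,M^{-1}z\rangle,\qquad t_{n,e}=\sqrt n(e(s^n)-e^0),$$

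$$W_{n,e}(t)=n^{1/4}\{\alpha_n(e^0+t/\sqrt n)-\alpha_n(e^0)\}.$$

Lemmas 1(ii) and 4 give $e(s)=e(s^n)+l_e(z)/\sqrt n+\tilde O(n^{-3/4})$. By (2.1),

$$n^{1/4}\Delta_e=W_{n,e}(t_{n,e}+l_e(z))-W_{n,e}(t_{n,e})+\tilde O(n^{-1/8}).\tag{4.2}$$

Also $P_n1_{A(s^n)}=p+O(n^{-1})$. With (2.1), this gives

$$t_{n,e}=l_e(\nu_n(1_A))+\tilde O(n^{-1/4}).\tag{4.3}$$

For $1\le L\le\ell^2$, the process $W_{n,e}$ on $[-L,L]$ is an empirical process indexed by a VC class of bounded index. Its envelope is bounded by $n^{1/4}$ and has second moment $O(L)$. Its increments have second moments $O(|t-t'|)$. The maximal inequality and the central limit theorem for changing classes [15, Theorems 2.14.1 and 2.11.22] give

$$E\sup_{|t|\le L}|W_{n,e}(t)|\le C\sqrt L,\tag{4.4}$$

and locally uniform weak convergence of $W_{n,e}$ to $\sqrt{f_e}\,W_e$, where $W_e$ is a two-sided Brownian motion.

Covariances between different $W_{n,e}$, and between $W_{n,e}$ and $\nu_n(1_A)$, tend to zero. So the convergence is joint, and the limits $W_e$ are independent of one another and of the limit of $\nu_n(1_A)$. By (4.3) and the stationarity of Brownian increments, the shifts $t_{n,e}$ in (4.2) do not change the joint limit law.

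Insert (4.2) in (4.1) and use (3.1). The shifts are tight and $\varphi_\Sigma\le Ce^{-c|z|^2}$. Hence (4.4) gives the uniform bound in (b), and shows that large values of $|z|$ contribute arbitrarily little in probability. It follows that

$$n^{1/4}E_n(y)\to-\sum_e[g]_e\sqrt{f_e}\int\varphi_\Sigma(z,y-\langle\lambda,z\rangle)\,W_e(l_e(z))\,dz$$

in distribution. The summands are independent centered normal variables. Let $\varrho_e$ be the image of $\varphi_\Sigma(z,y-\langle\lambda,z\rangle)dz$ under $l_e$. The integral indexed by $e$ has variance

$$\int_0^\infty\{\varrho_e(t,\infty)^2+\varrho_e(-\infty,-t)^2\}\,dt,$$

which is positive if $\dot e\ne0$. This proves (b). $\square$

## 5 Examples

Formula (4.3) holds with error $o_p(1)$ under (R) alone, by the same argument. So a quantile rule satisfies (LS) only if $\dot{\mathsf a}=\dot{\mathsf b}=0$. In particular, Theorem 1 does not cover Examples 1–3.

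**Example 1** (Hampel's rule and the box-plot rule) For Hampel's rule, let $s_1$ be the median and $s_2$ the median of $|X-s_1|$. Take $I_s=[s_1-cs_2,s_1+cs_2]$ with $c>0$, $c\ne1$. Condition (R) holds if $f$ exists and is continuous near $s_1^0$, $s_1^0\pm s_2^0$, $a$ and $b$, and is positive at the first three points.

For the box-plot rule, let $s_1,s_2$ be the quartiles. Take $I_s=[s_1-c(s_2-s_1),\,s_2+c(s_2-s_1)]$ with $c>0$. Condition (R) holds if $f$ exists and is continuous near the quartiles and the fences, and is positive at the quartiles.

In both cases neither level is a cut point. The part of $K$ obtained by moving the sets $A_j(s)$ is lower triangular, with diagonal entries $\sum_{e\in\mathcal E_j}f_e\psi(e^0)$. It cancels the first term of $\beta$. Put $h_e=-\langle\dot e,M^{-1}1_A\rangle$. Differentiating $\psi_{P,I}$ with respect to the two levels gives

$$\beta=\sum_{e\in\{\mathsf a,\mathsf b\}}f_e[\psi]_e\Big\{h_e(e^0)-E(h_e(X)\mid X\in I)-\tfrac12\psi(e^0)P(h_e\psi)\Big\}.$$

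Moreover $[g]_{\mathsf a}=-\psi(a)$ and $[g]_{\mathsf b}=\psi(b)$ are nonzero. So Theorem 7(b) applies if $f$ is Lipschitz on $\mathcal N$ and $f(a)+f(b)>0$.

**Example 2** (Kim's rule) Let $s_1$ be the median and $s_2$ the $p_2$-quantile of $|X-s_1|$. Take $I_s=A_2(s)$. Condition (R) holds if $f$ is continuous and positive near $s_1^0$, $a$ and $b$. The second coordinate of (2.2) gives

$$[g]_{\mathsf b}=\frac{f(a)\{\psi(b)-\psi(a)\}}{f(a)+f(b)}>0.$$

So Theorem 7(b) applies whenever $f$ is also Lipschitz near these points.

**Example 3** (Classical trimming) Let $s_1,s_2$ be quantiles of orders $p_1<p_2$, and take $I_s=[s_1,s_2]$. Under (R) we have $K=0$ and $\beta=\psi(a)+\psi(b)$. Equation (2.2) forces $g$ to be continuous, so Theorem 7(a) applies when $f$ is Lipschitz on $\mathcal N$. This explains why no $n^{-1/4}$ term appears in the classical theory.

**Example 4** (The example of [1]) Let $I_n=[X_{(j_n+1)},X_{(n-j_n)}]$ and $I=I^+=\mathbb R$. By Theorem 2, $T_n^\circ\to N(0,1)$ whenever $0<\operatorname{Var}X<\infty$ and $j_n=o(n)$. If $X$ is also bounded and $j_n=o(\sqrt n)$, then (2.1) gives $P(I_n^c)=o_p(n^{-1/2})$. Hence $\sqrt n(\theta_n-EX)/\sigma_n\to N(0,1)$, with no assumption on a density.

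## References

[1] Luo K, Ma X, Ma Z, Zhou X. The statistics analysis of randomly trimmed means and their bootstrap[J]. J. of Math. (PRC), 2015, 35(2): 237–251.

[2] Chen Z, Giné E. Another approach to asymptotics and bootstrap of randomly trimmed means[J]. Ann. Inst. Statist. Math., 2004, 56: 771–790.

[3] Hampel F. The breakdown points of the mean combined with some rejection rules[J]. Technometrics, 1985, 27: 95–107.

[4] Kim S J. The metrically trimmed mean as a robust estimator of location[J]. Ann. Statist., 1992, 20: 1534–1547.

[5] Shorack G R. Random means[J]. Ann. Statist., 1974, 2: 661–675.

[6] Hall P, Padmanabhan A R. On the bootstrap and the trimmed mean[J]. J. Multivariate Anal., 1992, 41: 132–153.

[7] Gribkova N, Helmers R. The empirical Edgeworth expansion for a Studentized trimmed mean[J]. Math. Methods Statist., 2006, 15: 61–87. arXiv:1106.2219.

[8] Oliveira R I, Orenstein P, Rico Z F. Finite-sample properties of the trimmed mean. arXiv:2501.03694, 2025.

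[9] Bjerve S. Error bounds for linear combinations of order statistics[J]. Ann. Statist., 1977, 5: 357–369.

[10] Berkes I, Horváth L, Schauer J. Asymptotics of trimmed CUSUM statistics[J]. Bernoulli, 2011, 17: 1344–1367.

[11] Singh K. On the asymptotic accuracy of Efron's bootstrap[J]. Ann. Statist., 1981, 9: 1187–1195.

[12] Falk M, Reiss R D. Weak convergence of smoothed and nonsmoothed bootstrap quantile estimates[J]. Ann. Probab., 1989, 17: 362–371.

[13] Hall P, Sheather S J. On the distribution of a Studentized quantile[J]. J. Roy. Statist. Soc. Ser. B, 1988, 50: 381–391.

[14] Janas D. A smoothed bootstrap estimator for a studentized sample quantile[J]. Ann. Inst. Statist. Math., 1993, 45: 317–329.

[15] van der Vaart A W, Wellner J A. Weak convergence and empirical processes[M]. New York: Springer, 1996.

[16] Giné E, Zinn J. Bootstrapping general empirical measures[J]. Ann. Probab., 1990, 18: 851–869.

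[17] Babu G J, Singh K. On Edgeworth expansions in the mixture cases[J]. Ann. Statist., 1989, 17: 443–447.
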